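\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Limit Theorems for Feature Heterophily\\ in Sparse and Heavy-Tailed Graphon Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
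Wang, Ma, Mateos and Ruiz showed that the heterophily of filtered Gaussian features converges almost surely on dense graphs sampled from a Lipschitz graphon, when the feature dimension is polynomial in the graph size $n$. We determine when this limit holds and how fast it is reached, for graphs whose degree scale $k$ diverges at any rate. We prove: (i) a strong law for integrable graphons under an optimal moment condition, with a logarithmic correction that is unavoidable in bounded feature dimension; (ii) a central limit theorem under the exact condition for variance of order $1/n$; and (iii) for bounded graphons, the bias at order $1/k$, a law of the iterated logarithm, and the second-order limit law when the central limit theorem degenerates. For a polynomial filter of degree $q$, the conditions in (i) and (ii) are that the degree function has $2q+1$ and $4q+2$ finite moments. The fluctuation results follow from an analysis of how a single node shifts the Laplacian spectrum.
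\end{abstract}

\section{Introduction}

Synthetic benchmarks for graph learning are most informative when one can prescribe how much the features of adjacent nodes differ. Wang, Ma, Mateos and Ruiz \cite{wmmr} proposed a generator for this purpose, which samples a graph from a graphon $W$ and passes white noise through a filter $f$ of its Laplacian. Their main theorem says that the resulting \textit{feature heterophily} converges to $\int\delta f(\delta)^2$, where $\delta$ is the degree function of $W$. It covers dense graphs, Lipschitz graphons and polynomially many features, and it gives no rate.

We make three contributions. First, we extend the theorem to integrable graphons, arbitrarily slowly diverging degrees and every feature dimension, under moment conditions that we show to be sharp (Theorem~\ref{thm:lln} and Proposition~\ref{prop:sharp}). Second, we prove a central limit theorem (CLT), again under a sharp condition (Theorem~\ref{thm:clt}). These conditions involve only $\delta$, and $W$ need not be square integrable. Third, for bounded graphons we compute the bias and the variance, the exact almost-sure rate, and the limit law for degree-regular graphons (Theorem~\ref{thm:rate}). The limit depends on $W$ only through $\delta$, but its first correction depends on more. We illustrate the results with closed-form examples in place of simulations.

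Earlier work covers parts of this picture. Vizuete, Garin and Frasca \cite{vgf,gfv} approximate Laplacian eigenvalues by the degree function for dense piecewise Lipschitz graphons, and we borrow their use of the Hoffman--Wielandt inequality. Borgs, Chayes, Cohn and Ganguly \cite{bccg} prove almost-sure weak convergence of the degree distribution for sparse integrable graphons. These two ingredients handle bounded functions of the spectrum. However, every nonzero polynomial filter leads to an unbounded function, and this is where the thresholds arise.

As for fluctuations, Bickel, Chen and Levina \cite{bcl} prove a CLT for counts of a tree with $p$ edges when $W\in L^{2p}$. We treat spectral statistics of growth order $p$, polynomial or not, assuming only $\delta\in L^{2p}$. CLTs for degree statistics are given in \cite{dds} for dense graphs and in \cite{ll} for sparse graphs. On dense graphs, subgraph counts have Gaussian or Gaussian-plus-chi-square limits \cite{bcj,cdb}, which accounts for the form of our limit laws when the graph is dense and the filter is a polynomial. Adjacency spectral statistics are studied in \cite{zz}, and the spectrum of the centered Laplacian in \cite{ch}. To our knowledge, the sharp thresholds, the Laplacian fluctuation theorems in this generality, and the bias formula are new.

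\section{Preliminaries}

\subsection{Graphs and graph signals}

Let $G_n$ be a simple graph on $\{1,\dots,n\}$ with adjacency matrix $\bA$ and degree matrix $\bD$. We write $i\sim j$ for adjacency, $\be_i$ for the coordinate vectors, and $\ba_i=\bA\be_i$. Given a degree scale $k=k_n$, put
\[
\cD=\bD/k=\operatorname{diag}(x_1,\dots,x_n),\qquad \cL=(\bD-\bA)/k,
\]
and let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\cL$.

\begin{definition}[Stationary graph signals \cite{marques,wmmr}]
Let $d=d_n\ge1$, and let $X_0\in\mathbb{R}^{n\times d}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries. For a Borel filter $f:[0,\infty)\to\mathbb R$, the feature matrix is $X=f(\cL)X_0$.
\end{definition}

\subsection{Graphons}

A graphon is a symmetric integrable function $W:[0,1]^2\to[0,\infty)$, with degree function $\delta(u)=\int_0^1W(u,v)\,dv$. We use the sparse sampling model of \cite{bccz}. Fix $\rho_n\in(0,1]$, and set $k=n\rho_n$ and $W_n=W\wedge\rho_n^{-1}$. With i.i.d.\ uniform variables $u_i$ and $U_{ij}=U_{ji}$, join $i\ne j$ when $U_{ij}\le\rho_nW_n(u_i,u_j)$. The noise $X_0$ is independent of these variables. One latent sequence $(u_i)$ serves all $n$, while the edge variables and the noise may be coupled across different $n$ in any way. We write $\delta_i=\delta(u_i)$ and let $\nu$ be the law of $\delta_1$.

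\subsection{Feature heterophily}

\begin{definition}[Feature heterophily, as in \cite{wmmr}]
The heterophily of $(G_n,X)$ is $h_{G_n}=\frac1n\Tr(\cL XX^\top)$.
\end{definition}

Throughout, we use the notation
\[
g(t)=tf(t)^2,\qquad \mu_n=\frac1n\Tr g(\cL),\qquad h_W=\int_0^1g(\delta(u))\,du .
\]
The result that we improve is the following.

\begin{theorem}[{\cite[Theorem 2]{wmmr}}]\label{thm:source}
Let $\rho_n=1$, let $W\le1$ be Lipschitz, let $f$ be a polynomial, and let $d^{1/\alpha}\le n\le d^\alpha$ for some $\alpha>1$. Then $h_{G_n}\to h_W$ almost surely.
\end{theorem}

Its authors also note that continuous filters can be handled by approximation.

\section{Theoretical Results}

We first treat the feature noise on a fixed graph. We then turn to convergence, fluctuations and exact rates. Each of the three theorems rests on one lemma, proved in the Appendix.

\medskip
\noindent\textbf{Heterophily concentration for fixed $G_n$.} Put $s_n^2=\frac1n\sum_ig(\lambda_i)^2$ and $M_n=\max_ig(\lambda_i)$. Note that $s_n^2\le M_n\mu_n$ and $M_n\le\sqrt n\,s_n$.

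\begin{proposition}[Feature noise]\label{prop:noise}
Given the graph and the latent variables, $h_{G_n}$ has mean $\mu_n$ and variance $2s_n^2/(nd)$. For $t>0$, with conditional probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:noise}
|h_{G_n}-\mu_n|\le 2s_n\sqrt{\frac{t}{nd}}+\frac{2M_nt}{nd}.
\end{equation}
If $s_n\to s$ and $M_n=o(\sqrt n)$, the conditional law of $\sqrt{nd}\,(h_{G_n}-\mu_n)$ tends to $\mathcal N(0,2s^2)$.
\end{proposition}

\begin{proof}
Diagonalize $\cL$. By rotation invariance,
\begin{equation}\label{eq:chi}
h_{G_n}=\frac1{nd}\sum_{i=1}^n\sum_{l=1}^d g(\lambda_i)Z_{il}^2 ,
\end{equation}
where the $Z_{il}$ are conditionally i.i.d.\ standard normal. This gives the mean and variance. By \cite[Lemma 1]{lm}, for nonnegative weights $w$ we have $|\sum_jw_j(Z_j^2-1)|\le2\|w\|_2\sqrt t+2\|w\|_\infty t$ with probability at least $1-2e^{-t}$, which is \eqref{eq:noise}. The last claim is Lyapunov's CLT.
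\end{proof}

\noindent\textbf{Heterophily convergence as $n\to\infty$.} The next assumption is in force from now on. It includes every measurable $W\le1$ with $\rho_n=1$.

\begin{assumption}[Diverging degrees]\label{as:graph}
We have $k_n\to\infty$, and either $\rho_n\to0$ or $\rho_nW\le1$ for all $n$.
\end{assumption}

\begin{theorem}[Strong law for feature heterophily]\label{thm:lln}
Let $p\ge1$ and $\delta\in L^p$. Suppose that $g$ is continuous $\nu$-almost everywhere and $g(t)\le C(1+t)^p$.
\begin{enumerate}
\item[(a)] For every sequence $d_n\ge1$, $h_{G_n}\to h_W$ in $L^1$.
\item[(b)] The convergence is almost sure if $\liminf d_n/\log n>0$, or if $\int\delta^p\log_+\delta<\infty$.
\end{enumerate}
For bounded $W$, part (b) holds even if the latent variables are redrawn for each $n$.
\end{theorem}

The proof uses the following lemma.

\begin{lemma}\label{lem:spec}
Let $p\ge1$ and $\delta\in L^p$. If $\varphi$ is Borel, continuous $\nu$-almost everywhere, and $|\varphi(t)|\le C(1+t)^p$, then $\frac1n\sum_i\varphi(\lambda_i)\to\int\varphi\,d\nu$ almost surely and in $L^1$. Also, $\lambda_n^p=o(n)$ almost surely. For bounded $W$, the latent variables may be redrawn.
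\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
By the lemma, $\mu_n\to h_W$ almost surely and in $L^1$, and $M_n=o(n)$ almost surely. The conditional variance of $h_{G_n}$ is at most $2\mu_nM_n/n\to0$, so $h_{G_n}\to h_W$ in probability. Since $h_{G_n}\ge0$ and $\E h_{G_n}=\E\mu_n\to h_W$, part (a) follows.

For (b), take $t=2\log n$ in \eqref{eq:noise}. By Borel--Cantelli, it suffices that $M_n\log n/(nd)\to0$ almost surely. This is immediate when $\liminf d_n/\log n>0$. Under the other hypothesis, $\max_{i\le n}\delta_i^p\log_+\delta_i=o(n)$ almost surely, so $\max_{i\le n}\delta_i^p=o(n/\log n)$. The Chernoff bound \eqref{eq:chernoff} in the Appendix gives $\PP(kx_i>2k\delta_i+3\log n)\le2n^{-3}$. Hence, almost surely for large $n$,
\[
\lambda_n\le2\max_ix_i\le4\max_{i\le n}\delta_i+6k^{-1}\log n ,
\]
and $M_n=o(n/\log n)$. For bounded $W$, this argument does not use the coupling of the latent variables.
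\end{proof}

The moment condition, the logarithm and the divergence of $k_n$ are all needed.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $f$ be a polynomial of degree $q\ge1$, and let $p=2q+1$.
\begin{enumerate}
\item[(a)] If $\delta\notin L^p$, then $h_{G_n}\to\infty$ almost surely.
\item[(b)] Let $\rho_n=n^{-1/p}$ and $W(u,v)=w(u)+w(v)$, where $0\le w\in L^p$ and $\int w^p\log_+w=\infty$. If $d$ is constant and $X_0$ is drawn afresh for each $n$, independently of all the graphs, then $\limsup h_{G_n}=\infty$ almost surely.
\item[(c)] Drop Assumption~\ref{as:graph} and suppose $\liminf k_n<\infty$. If $f(t)=t$ and $0\ne\delta\in L^3$, then $\E h_{G_n}\not\to h_W$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Thus, with at least logarithmically many features, a polynomial filter of degree $q$ gives a finite almost-sure limit \emph{if and only if} $\delta\in L^{2q+1}$. In (b), the heterophily converges in $L^1$ but is almost surely unbounded, because the noise occasionally aligns with the top eigenvector created by a hub.

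\medskip
\noindent\textbf{Heterophily fluctuations.} We now ask for one derivative. Continuous piecewise smooth filters are allowed, provided that their kinks avoid the atoms of $\nu$.

\begin{assumption}[Filter of order $p$]\label{as:filter}
We have $g(t)=\int_0^tg'$ for a Borel function $g'$ with $|g'(t)|\le C(1+t)^{p-1}$, where $p\ge1$. The discontinuity set of $g'$ is null for both $\nu$ and Lebesgue measure.
\end{assumption}

Define
\[
\psi(u)=g(\delta(u))+\int_0^1W(u,v)\,g'(\delta(v))\,dv,\qquad
\sigma_W^2=\Var\psi(u_1),\qquad \sigma_X^2=2\int_0^1g(\delta(u))^2\,du .
\]

\begin{theorem}[CLT for feature heterophily]\label{thm:clt}
Suppose that Assumption~\ref{as:filter} holds, $\delta\in L^{2p}$, and $1/d_n\to\gamma\in[0,1]$. Then $\sigma^2=\sigma_W^2+\gamma\sigma_X^2$ is finite, and
\[
\sqrt n\,(h_{G_n}-\E h_{G_n})\Rightarrow\mathcal N(0,\sigma^2),\qquad n\Var h_{G_n}\to\sigma^2 .
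\]
Conversely, if $f\neq0$ is a polynomial of degree $q$, $p=2q+1$, and $\delta\in L^p\setminus L^{2p}$, then $n\Var h_{G_n}\to\infty$ for every sequence $d_n$.
\end{theorem}

Let $\bS_i=\sum_{j\sim i}(\be_i-\be_j)(\be_i-\be_j)^\top$. Isolating node $i$ replaces $\cL$ by $\cL-\bS_i/k$, so the contribution of that node is
\[
\Delta_i=\Tr g(\cL)-\Tr g(\cL-\bS_i/k).
\]
Deriving a CLT from such increments is a classical strategy \cite{es,py}. The work lies in identifying their limit.

\begin{lemma}\label{lem:shift}
Under Assumption~\ref{as:filter}, if $r\in\{1,2\}$ and $\delta\in L^{rp}$, then $\psi\in L^r$ and $\Delta_1\to\psi(u_1)$ in $L^r$.
\end{lemma}

Informally, attaching a node moves one eigenvalue from $0$ to its own rescaled degree, and raises one eigenvalue by $1/k$ for each neighbor. These effects are the two terms of $\psi$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The Efron--Stein inequality \eqref{eq:es} in the Appendix and the lemma give
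\[
\Var\Big(n\mu_n-\sum_i\psi(u_i)\Big)\le Cn\,\E(\Delta_1-\psi(u_1))^2=o(n).
\]
Hence $\sqrt n(\mu_n-\E\mu_n)\Rightarrow\mathcal N(0,\sigma_W^2)$ and $n\Var\mu_n\to\sigma_W^2$. By Lemma~\ref{lem:spec} with exponent $2p$, we have $2s_n^2\to\sigma_X^2$ almost surely and in $L^1$, and $M_n=o(\sqrt n)$ almost surely. By Proposition~\ref{prop:noise}, the conditional law of $\sqrt n(h_{G_n}-\mu_n)$ tends to $\mathcal N(0,\gamma\sigma_X^2)$. Conditioning in the characteristic function gives the CLT, and the law of total variance gives the variance.

For the converse, orthogonality of the projections onto the $u_i$ gives
\[
n\Var h_{G_n}\ge n\Var\mu_n\ge\Var\E[n\mu_n\mid u_1]=\Var\E[\Delta_1\mid u_1].
\]
By the lemma with $r=1$, $\E[\Delta_1\mid u_1]\to\psi(u_1)$ in $L^1$. We have $g'\ge-C$ on $[0,\infty)$, with $C=0$ if $q=0$. Thus $\psi\ge g(\delta)-C\delta$, and $\psi\notin L^2$. Fatou's lemma, applied to the squared difference of two independent copies, shows that the variance diverges.
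\end{proof}

\noindent\textbf{Exact rates of convergence.} Theorem~\ref{thm:clt} does not locate the mean. It also degenerates when $\delta$ is constant and $d\to\infty$. We settle both points for bounded graphons.

\begin{assumption}[Bounded graphon, smooth filter]\label{as:smooth}
The graphon $W$ is bounded, $\rho_nW\le1$, and $\rho_n\to\rho\in[0,1]$. The function $g$ is $C^2$ on $[0,\infty)$, and $g''$ has at most polynomial growth.
\end{assumption}

Let $W_u=W(u,\cdot)$, and let $(\cL_W\varphi)(u)=\delta(u)\varphi(u)-\langle W_u,\varphi\rangle$ be the graphon Laplacian \cite{vgf}, a bounded positive semidefinite operator on $L^2[0,1]$. Put $Q(s,t)=\int_0^1(1-\theta)g''(s+\theta(t-s))\,d\theta$, so that
\begin{equation}\label{eq:Q}
g(t)=g(s)+g'(s)(t-s)+Q(s,t)(t-s)^2 .
\end{equation}
Define a compactly supported positive measure $\pi$ on $[0,\infty)^2$ and a constant $b$ by
\begin{align}
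\int F\,d\pi&=\iint W(1-\rho W)\,F(\delta(u),\delta(v))\,du\,dv+\rho\int_0^1\big\langle W_u,F(\delta(u),\cL_W)W_u\big\rangle\,du,\label{eq:pi}\\
b&=\int_0^1\Big[\tfrac12\delta(1-\rho\delta)g''(\delta)-\rho\,\delta g'(\delta)\Big]du+\int Q\,d\pi .\label{eq:b}
\end{align}
Finally, let $\Gamma(u,v)=g'(\delta(u))+g'(\delta(v))$ and
\[
\sigma_E^2=\frac12\iint W(1-\rho W)\Gamma^2,\qquad
K(u,v)=W(u,v)\Gamma(u,v)+\int_0^1W(u,w)W(w,v)g''(\delta(w))\,dw .
\]
Write $K_1(u)=\int K(u,v)\,dv$ and $\bar K(u,v)=K(u,v)-K_1(u)-K_1(v)+\int K_1$. Let $(\kappa_m)$ be the eigenvalues of the integral operator with kernel $\bar K$.

\begin{theorem}[Exact rates for feature heterophily]\label{thm:rate}
Suppose that Assumption~\ref{as:smooth} holds, and let $d_n\ge1$ be arbitrary.
\begin{enumerate}
\item[(a)] We have $\E h_{G_n}=h_W+(b+o(1))/k$ and
\[
\Var h_{G_n}=(1+o(1))\frac{\sigma_W^2}{n}+\frac{\sigma_X^2+o(1)}{nd}+\frac{\sigma_E^2+\frac\rho2\|\bar K\|_2^2+o(1)}{nk}.
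\]
\item[(b)] If $\sigma_W=0$, as happens when $\delta$ is constant, then
\[
\Big(\sqrt{nd}\,(h_{G_n}-\mu_n),\ \sqrt{nk}\,(\mu_n-\E h_{G_n})\Big)\Rightarrow
\Big(\sigma_XZ,\ \sigma_EZ'+\frac{\sqrt\rho}2\sum_m\kappa_m(Z_m^2-1)\Big),
\]
where $Z,Z',Z_1,Z_2,\dots$ are independent standard normal variables.
\item[(c)] If $k_n\ge\sqrt n$ and $d_n\ge\log n$ for large $n$, then almost surely
\[
\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\;|h_{G_n}-h_W|=\sigma_W .
\]
\end{enumerate}
\end{theorem}

All three parts come from one expansion.

\begin{lemma}\label{lem:expand}
Under Assumption~\ref{as:smooth}, $k(\E\mu_n-h_W)\to b$, and $\|\Delta_1-\psi(u_1)\|_r=O(k^{-1/2})$ for every finite $r\ge1$. Moreover,
\begin{equation}\label{eq:expand}
\begin{split}
\mu_n-\E\mu_n={}&\frac1n\sum_i\big(\psi(u_i)-\E\psi(u_i)\big)
+\frac1{nk}\sum_{i<j}\Gamma(u_i,u_j)\big(\bA_{ij}-\rho_nW(u_i,u_j)\big)\\
&+\frac1{n^2}\sum_{i<j}\bar K(u_i,u_j)+R_n,\qquad\qquad \E R_n^2=o\Big(\frac1{nk}\Big).
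\end{split}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The three sums in \eqref{eq:expand} are orthogonal. Their variances are $\sigma_W^2/n$, $(\sigma_E^2+o(1))/(nk)$ and $(\frac12\|\bar K\|_2^2+o(1))/n^2$. Since $n^{-2}=\rho_n/(nk)$, part (a) follows from Cauchy--Schwarz for the terms involving $R_n$, together with Proposition~\ref{prop:noise} and Lemma~\ref{lem:spec}.

In (b), the first sum vanishes. The kernel $\bar K$ is symmetric, bounded and has zero marginals, so $\frac1n\sum_{i<j}\bar K(u_i,u_j)\Rightarrow\frac12\sum_m\kappa_m(Z_m^2-1)$ by \cite[Section 5.5.2]{serfling}. Given the latent variables, the second sum times $\sqrt{nk}$ has independent centered summands of size $O((nk)^{-1/2})$. Its conditional variance tends to $\sigma_E^2$ in probability, so its conditional law tends to $\mathcal N(0,\sigma_E^2)$. Given the graph as well, Proposition~\ref{prop:noise} applies to $h_{G_n}-\mu_n$. Successive conditioning in the characteristic function gives the joint limit.

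For (c), let $F=n\mu_n-\sum_i\psi(u_i)$. By \eqref{eq:es} and the lemma, $\|F-\E F\|_8=O(\sqrt{n/k})$. Thus $\PP(|F-\E F|>\sqrt n)=O(k^{-4})=O(n^{-2})$, which is summable. The bias is $O(1/k)=O(n^{-1/2})$. By \eqref{eq:noise} with $t=2\log n$, we also have $h_{G_n}-\mu_n=O(n^{-1/2})$ almost surely. Therefore
\[
h_{G_n}-h_W=\frac1n\sum_i\big(\psi(u_i)-\E\psi(u_i)\big)+O(n^{-1/2})\quad\text{almost surely},
\]
and the Hartman--Wintner law of the iterated logarithm concludes the proof.
\end{proof}

Part (c) covers the whole setting of Theorem~\ref{thm:source} and gives its exact rate whenever $\sigma_W>0$. By (a), the root mean square error is of exact order $n^{-1/2}+k^{-1}$ when $\sigma_Wb\ne0$. When $b\ne0$, the CLT may be centered at $h_W$ if and only if $k/\sqrt n\to\infty$. The bias is not determined by $\nu$ alone. For sparse graphs it involves the joint law of the degrees at the two ends of an edge, and for dense graphs it also involves the spectrum of $\cL_W$.

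Three families make these results explicit.

\begin{example}[Erd\H os--R\'enyi graphon]
If $W\equiv c$, then $h_W=g(c)$, $\sigma_W=0$ and $\bar K=0$. The constants are $\sigma_X^2=2g(c)^2$, $\sigma_E^2=2c(1-\rho c)g'(c)^2$, and
\[
b=b_{\mathrm{ER}}:=c(1-\rho c)g''(c)-\rho g(c).
\]
\end{example}

\begin{example}[Stochastic block model graphon]
Take two equal blocks, with $W=c+\omega$ within blocks and $W=c-\omega$ across them. Again $h_W=g(c)$ and $\sigma_W=0$, but
\[
b=b_{\mathrm{ER}}+\rho\big[g(c-\omega)-g(c)+\omega g'(c)-\tfrac12\omega^2g''(c)\big].
\]
The only possibly nonzero eigenvalue of $\bar K$ is $\kappa=2\omega g'(c)+\omega^2g''(c)$. The limit in Theorem~\ref{thm:rate}(b) is non-Gaussian exactly when $\rho\kappa\ne0$.
\end{example}

\begin{example}[Power-law graphon]
Let $W(u,v)=(uv)^{-a}$ with $0<a<1$, let $\rho_n\to0$, and let $f$ be a polynomial of degree $q\ge1$. For any $d_n$, the heterophily has a finite almost-sure limit if and only if $a<1/(2q+1)$. In that range, its variance is $O(1/n)$ if and only if $a<1/(4q+2)$.
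\end{example}

\appendix
\section{Appendix}

\subsection{Standard tools}

\paragraph{Matrices.} We have $0\preceq(\bD\pm\bA)/k\preceq2\cD$. By Weyl monotonicity, the $i$th smallest eigenvalue of either matrix is at most $2x_{(i)}$, where $x_{(1)}\le\dots\le x_{(n)}$ are the sorted rescaled degrees. For a symmetric matrix $B$, the map $\varphi\mapsto\varphi(B)_{jj}$ is integration against a probability measure, the spectral measure at $j$. We apply the Jensen, H\"older and Markov inequalities to this measure.

\paragraph{Degrees.} If $B$ is a sum of independent Bernoulli variables and $0<\eps\le1$, then $\E e^{\pm\eps(B-\E B)}\le e^{\eps^2\E B}$. Hence
\begin{equation}\label{eq:chernoff}
\PP\big(|B-\E B|>\eps\,\E B+t\big)\le2e^{-\eps t}.
\end{equation}
Given $u_1$, the degree $kx_1$ is binomial. The conditional mean $\bar x_1=\frac{n-1}n\int W_n(u_1,v)\,dv$ of $x_1$ is at most $\delta_1$ and tends to $\delta_1$. By \eqref{eq:chernoff}, $\|x_1-\bar x_1\|_r\le\eps\|\delta\|_r+C_r/(\eps k)$. Taking $\eps=k^{-1/2}$ gives, for finite $r\ge1$,
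\begin{equation}\label{eq:deg}
\|x_1-\delta_1\|_r\to0\ \text{ if }\delta\in L^r,\qquad
\|x_1-\delta_1\|_r=O(k^{-1/2})\ \text{ under Assumption~\ref{as:smooth}}.
\end{equation}

\paragraph{Sums over neighbors.} Let $Y_1,\dots,Y_n\ge0$ be functions of the graph and the latent variables that are permuted when the nodes are relabeled. Then $\E\bA_{1j}Y_j=\E\bA_{1j}Y_1$, so
\begin{equation}\label{eq:transport}
\E\,\frac1k\sum_{j\sim1}Y_j=\E\,x_1Y_1 .
\end{equation}
Jensen's inequality gives $(\frac1k\sum_{j\sim1}Y_j)^{2r}\le x_1^{2r-1}\frac1k\sum_{j\sim1}Y_j^{2r}$. Take square roots and use Cauchy--Schwarz and \eqref{eq:transport}. For bounded $W$, this yields
\begin{equation}\label{eq:nbr}
\E\Big(\frac1k\sum_{j\sim1}Y_j\Big)^r\le(\E x_1^{2r-1})^{1/2}(\E x_1Y_1^{2r})^{1/2}\le C_r\|Y_1\|_{4r}^r .
\end{equation}

\paragraph{An Efron--Stein inequality.} Let $F$ and $F_1,\dots,F_n$ be functions of the latent and edge variables, where $F_i$ does not depend on $u_i$ or on any $U_{ij}$. For $r\ge2$,
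\begin{equation}\label{eq:es}
\|F-\E F\|_r^2\le C_r\sum_{i=1}^n\|F-F_i\|_r^2 .
\end{equation}
Indeed, let $\mathcal F_i=\sigma(u_j,U_{jl}:j,l\le i)$. Since $\E[F_i\mid\mathcal F_i]=\E[F_i\mid\mathcal F_{i-1}]$, the $i$th martingale difference of $F$ has $L^r$ norm at most $2\|F-F_i\|_r$. The inequalities of Burkholder and Minkowski give \eqref{eq:es}.

\subsection{Proof of Lemma~\ref{lem:spec}}

For $z\in\mathbb R^n$, write $|z|_p=(\frac1n\sum_i|z_i|^p)^{1/p}$. Let $\vec\delta=(\delta_i)_{i\le n}$ and $m_i=\frac1n\sum_{j\ne i}W_n(u_i,u_j)$.

\paragraph{Step 1: $|m-\vec\delta|_p\to0$ almost surely.} Fix $M$, let $V=(W-M)_+$, and let $\delta_V$ be its degree function. For large $n$, the kernel $V_n=W_n-(W\wedge M)$ satisfies $0\le V_n\le V\wedge\rho_n^{-1}$. Hoeffding's inequality given $u_i$, a union bound and Borel--Cantelli show that almost surely
\[
\max_{i\le n}\Big|\frac1n\sum_{j\ne i}(W\wedge M)(u_i,u_j)-\big(\delta_i-\delta_V(u_i)\big)\Big|\to0 .
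\]
Put $z_i=\frac1n\sum_{j\ne i}V_n(u_i,u_j)$. The classical strong law now gives
\begin{equation}\label{eq:split}
\limsup_n|m-\vec\delta|_p\le\|\delta_V\|_p+\limsup_n|z|_p .
\end{equation}

We bound $z$ without using higher moments of $V$. Let $\ell=\lceil p\rceil$. Let $P_{n,i}$ be the average of $\prod_{s=1}^\ell V(u_i,u_{j_s})$ over tuples of distinct indices in $\{1,\dots,n\}\setminus\{i\}$. Each summand of $z_i$ is at most $1/k$. Summing over $j_\ell,\dots,j_1$ in turn, we get
\[
(z_i-\ell/k)_+^\ell\le n^{-\ell}\sum_{\substack{j_1,\dots,j_\ell\ne i\\ \text{distinct}}}\ \prod_{s=1}^\ell V_n(u_i,u_{j_s})\le P_{n,i}.
\]
Thus $|z|_p\le\ell/k+\Phi_n^{1/p}$, where $\Phi_n=\frac1n\sum_iP_{n,i}^{p/\ell}$.

The map $t\mapsto t^{p/\ell}$ is concave and $\E[P_{n,i}\mid u_i]=\delta_V(u_i)^\ell$, so $\E\Phi_n\le\|\delta_V\|_p^p$. Also, $P_{n+1,i}$ is the average of its $n$ versions with one index $j\ne i$ deleted. By concavity, the average of the $n+1$ leave-one-out versions of $\Phi_n$ is at most $\Phi_{n+1}$. Hence $(\Phi_n)$ is an $L^1$-bounded nonnegative reverse supermartingale for the exchangeable filtration of $(u_i)$. It converges almost surely, and by Fatou's lemma its limit has mean at most $\|\delta_V\|_p^p$. So the left side of \eqref{eq:split} has mean at most $2\|\delta_V\|_p$. This tends to $0$ as $M\to\infty$, by dominated convergence.

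\paragraph{Step 2: $|x-m|_p\to0$ almost surely.} Condition on the latent variables. Write $kx_i=B_i^++B_i^-$, where $B_i^+$ and $B_i^-$ count the neighbors $j>i$ and $j<i$. Each of the families $(B_i^+)_i$ and $(B_i^-)_i$ is independent. Fix $\eps\in(0,1]$ and, with conditional means, put
\[
Y_i^\pm=\big(|B_i^\pm-\E B_i^\pm|-\eps\,\E B_i^\pm\big)_+ .
\]
By \eqref{eq:chernoff}, each moment of $Y_i^\pm$ is bounded uniformly in $i$, $n$ and the latent variables. The fourth-moment bound for independent sums gives $\PP(|Y^\pm|_p>C_\eps)=O(n^{-2})$ for a suitable constant $C_\eps$. Thus $|x-m|_p\le\eps|m|_p+2C_\eps/k$ almost surely for large $n$. Let $n\to\infty$ and then $\eps\to0$.

\paragraph{Step 3: Eigenvalues.} By Steps 1 and 2 and the classical strong law, almost surely the empirical law of the $x_i$ tends to $\nu$, with uniformly integrable $p$th powers. The Hoffman--Wielandt inequality gives
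\[
\frac1n\sum_i(\lambda_i-x_{(i)})^2\le\frac{\|\bA\|_F^2}{nk^2}=\frac{|x|_1}k\to0 .
\]
So the empirical law of the $\lambda_i$ also tends to $\nu$. Its $p$th powers are uniformly integrable, because $\lambda_i\le2x_{(i)}$. Both almost-sure claims follow.

Next, $|\frac1n\sum_i\varphi(\lambda_i)|\le\frac Cn\sum_i(1+2x_i)^p$. These random variables are uniformly integrable by \eqref{eq:deg} and exchangeability, which gives convergence in $L^1$. For bounded $W$, take $M=\|W\|_\infty$, so that $V=0$, and replace the classical strong law by Hoeffding's inequality and Borel--Cantelli. No coupling across $n$ is then used. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

(a) Replacing $g$ by $g\wedge M$ can only decrease \eqref{eq:chi}. Lemma~\ref{lem:spec} with exponent $1$ and \eqref{eq:noise} with $t=2\log n$ give $\liminf h_{G_n}\ge\int(g\wedge M)\,d\nu$ almost surely. Let $M\to\infty$.

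(b) Fix $M$ and put $a_i=(Mi/\log i)^{1/p}$ for $i\ge2$. Since $\int w^p\log_+w=\infty$, we have $\sum_i\PP(w(u_i)\ge a_i)=\infty$. So almost surely $w(u_i)\ge a_i$ for infinitely many $i$.

For large $i$ and $i\le n\le2i$, we have $\rho_na_i\le1$. Given $w(u_i)\ge a_i$, the degree of $i$ in $G_n$ stochastically dominates $\mathrm{Bin}(n-1,\rho_na_i)$. It is therefore below $k_na_i/2$ with probability at most $e^{-ck_na_i}$. This is summable over all such pairs $(i,n)$. Hence, almost surely, there are infinitely many $i$ such that $\lambda_n\ge x_i\ge a_i/2$ in every $G_n$ with $i\le n\le2i$.

By \eqref{eq:chi}, $h_{G_n}\ge g(\lambda_n)N_n^2/(nd)$, where the $N_n$ are independent standard normal variables. Almost surely, $\max_{i\le n\le2i}N_n^2\ge\log i$ for large $i$. Since $g(t)\ge ct^p$ for large $t$, we get $\limsup h_{G_n}\ge c'M$, with $c'>0$ independent of $M$.

(c) Pass to a subsequence on which $k_n\le k_*<\infty$, so that $\rho_n\to0$. Let $B=kx_1$. Jensen's inequality gives
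\[
\E h_{G_n}=\E(\cL^3)_{11}\ge\E x_1^3\ge k^{-3}\,\E\big[B(B-1)(B-2)+B\big].
\]
Since $B$ is binomial given $u_1$, the lower limit of the right side is at least $\int\delta^3+k_*^{-2}\int\delta>h_W$. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}

Let $\lambda_i'\le\lambda_i$ be the ordered eigenvalues of $\cL-\bS_1/k$. Let $\xi_n$ be the sum of the Lebesgue measures on the intervals $[\lambda_i',\lambda_i]$, which is Krein's spectral shift measure \cite{krein}. It is positive, has mass $\Tr\bS_1/k=2x_1$, and satisfies $\Delta_1=\int g'\,d\xi_n$. Define a positive random measure $\xi$ by
\[
\int\phi\,d\xi=\int_0^{\delta_1}\phi(t)\,dt+\int_0^1W(u_1,v)\phi(\delta(v))\,dv ,
\]
so that $\psi(u_1)=\int g'\,d\xi$.

Put $\cL_\theta=\cL-(1-\theta)\bS_1/k\succeq0$ for $\theta\in[0,1]$. For continuous $\phi$, differentiating the trace of a primitive of $\phi$ along this path gives
\begin{equation}\label{eq:path}
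\int\phi\,d\xi_n=\int_0^1\Big[x_1\,\phi(\cL_\theta)_{11}+\frac1k\sum_{j\sim1}\phi(\cL_\theta)_{jj}-\frac2k\,\ba_1^\top\phi(\cL_\theta)\be_1\Big]d\theta .
\end{equation}
Set $c_1=\theta\delta_1$, and $c_j=\delta_j$ for $j\sim1$. For every $j$, let $\eta_j=|x_j-\delta_j|+1/k+\sqrt{x_j/k}$. Column $j$ of $\cL_\theta$ has at most $kx_j$ nonzero off-diagonal entries, each of size at most $1/k$. Hence
\begin{equation}\label{eq:local}
\|(\cL_\theta-c_jI)\be_j\|\le\eta_j\qquad\text{for $j=1$ and for $j\sim1$}.
\end{equation}

\paragraph{Step 1: Bounded Lipschitz $\phi$.} By \eqref{eq:local}, $|\phi(\cL_\theta)_{jj}-\phi(c_j)|\le C(1\wedge\eta_j)$. The last term of \eqref{eq:path} has size at most $C\sqrt{x_1/k}$. Using \eqref{eq:transport} and \eqref{eq:deg},
\[
\E\Big|\int\phi\,d\xi_n-x_1\int_0^1\phi(\theta\delta_1)\,d\theta-\frac1k\sum_{j\sim1}\phi(\delta_j)\Big|
\le C\,\E\,x_1(1\wedge\eta_1)+C\,\E\sqrt{x_1/k}\to0 .
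\]
Given $u_1$, the variable $\frac1k\sum_{j\ge2}\bA_{1j}\phi(\delta_j)$ is a sum of i.i.d.\ terms. Its mean is $\frac{n-1}n\int W_n(u_1,v)\phi(\delta(v))\,dv$, and its variance is at most $C\delta_1/k$. Thus $\int\phi\,d\xi_n\to\int\phi\,d\xi$ in $L^1$.

\paragraph{Step 2: Tails.} Let $\phi_M(t)=(1+t)^{p-1}\mathbf 1_{\{t>M\}}$ and $T_1=\int\phi_M\,d\xi_n$. Define $T_i$ in the same way for node $i$. We claim that
\begin{equation}\label{eq:tail}
\lim_{M\to\infty}\sup_n\E T_1^r=0 .
\end{equation}
The primitive $\Psi$ of $\phi_M$ is convex, so $\Psi(t)-\Psi(t')\le\phi_M(t)(t-t')$. Sum this over eigenvalues $t$ of $\cL$ and $t'$ of $\cL-\bS_i/k$, weighted by the squared inner products of their eigenvectors. With $B=\phi_M(\cL)\succeq0$, this gives Klein's inequality
\[
T_i\le\frac1k\Tr(B\bS_i)\le\frac2k\sum_{j\sim i}(B_{ii}+B_{jj}).
\]
The matrix $B$ is the same for all $i$.

Let $y_j=[((I+\cL)^{rp})_{jj}]^{1/(rp)}$. Jensen's inequality gives $x_j\le y_j$. Since $1-\frac{p-1}{rp}\ge\frac1p$, the H\"older and Markov inequalities give $B_{jj}\le\beta(y_j)$, where $\beta(y)=y^{p-1}(1\wedge\frac yM)^{1/p}$ is nondecreasing. With $H(y)=y^{r-1}\beta(y)^r$, Jensen's inequality yields
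\[
T_i^r\le4^rx_i^{r-1}\,\frac1k\sum_{j\sim i}\beta(y_i\vee y_j)^r\le\frac{16}k\sum_{j\sim i}\big(H(y_i)+H(y_j)\big).
\]
By \eqref{eq:transport},
\[
\E T_1^r\le32\,\E\,x_1H(y_1)\le32\,\E\Big[y_1^{rp}\Big(1\wedge\frac{y_1}M\Big)^{r/p}\Big].
\]
It remains to see that $y_1^{rp}$ is uniformly integrable. This follows from \eqref{eq:deg}, because for every $R$,
\[
\E(y_1^{rp}-R)_+\le\frac1n\E\sum_i\big((1+\lambda_i)^{rp}-R\big)_+\le\E\big((1+2x_1)^{rp}-R\big)_+ .
\]
This proves \eqref{eq:tail}.

\paragraph{Step 3: General $g'$.} The mean measure $\bar\xi=\E\xi$ satisfies $\int\phi\,d\bar\xi=\E[\int_0^{\delta_1}\phi+\delta_1\phi(\delta_1)]$. It integrates $(1+t)^{p-1}$ and gives no mass to the discontinuities of $g'$.

Let $\phi=\chi g'$, where $\chi$ is a continuous compactly supported cutoff with $0\le\chi\le1$ and $\chi=1$ on $[0,M]$. Then $\phi$ is bounded and continuous $\bar\xi$-almost everywhere. So there are bounded Lipschitz functions $\phi^-\le\phi\le\phi^+$ with $\int(\phi^+-\phi^-)\,d\bar\xi$ arbitrarily small. Since $\xi_n$ and $\xi$ are positive, Step 1 gives $\int\phi\,d\xi_n\to\int\phi\,d\xi$ in $L^1$. As $|g'-\phi|\le C\phi_M$, letting $M\to\infty$ and using \eqref{eq:tail} gives $\Delta_1\to\psi(u_1)$ in $L^1$.

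Finally, $|\Delta_1|\le2C(1+M)^{p-1}x_1+CT_1$ for every $M$. By \eqref{eq:deg} and \eqref{eq:tail}, $|\Delta_1|^r$ is uniformly integrable. Hence $\psi\in L^r$, and the convergence holds in $L^r$. \qed

\subsection{Proof of Lemma~\ref{lem:expand}}

We keep the notation of the preceding proof. By \eqref{eq:deg}, $\|x_1\|_r=O(1)$ and $\|\eta_1\|_r=O(k^{-1/2})$ for every finite $r$.

\paragraph{Step 1: The contribution of one node.} There is an even integer $m\ge2$ with the following property. For every $\eps>0$, $c\in[0,\|W\|_\infty]$ and $t\ge0$, with $z=t-c$,
\begin{equation}\label{eq:taylor}
|g'(t)-g'(c)-g''(c)z|\le\eps|z|+C_\eps z^m,\qquad |g'(t)-g'(c)|^2\le C(z^2+z^{2m}).
\end{equation}
The matrix $\Lambda=\|W\|_\infty I+(\bD+\bA)/k\succeq0$ dominates $\cL_\theta-c_jI$ entrywise in absolute value. Write $z^m=|z|^{3/2}|z|^{m-3/2}$ and use H\"older's inequality and \eqref{eq:local}. For $j=1$ and $j\sim1$, we obtain
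\[
\big((\cL_\theta-c_jI)^m\big)_{jj}\le\zeta_j^{(m)}:=\eta_j^{3/2}\big((\Lambda^{4m-6})_{jj}\big)^{1/4}.
\]
For all integers $a,r\ge1$, we have $\E((\Lambda^a)_{11})^r\le\frac1n\E\Tr\Lambda^{ar}\le\E(\|W\|_\infty+2x_1)^{ar}=O(1)$. Thus $\zeta_1^{(m)}$ and $\zeta_1^{(2m)}$ are $O(k^{-3/4})$ in every $L^r$.

Apply \eqref{eq:path} with $\phi=g'$. Since $\ba_1\perp\be_1$, we may subtract $g'(c_1)I$ in its last term. By \eqref{eq:taylor}, that term has size at most
\[
C\sqrt{x_1/k}\,\big(\eta_1^2+\zeta_1^{(2m)}\big)^{1/2},
\]
which is $O(k^{-7/8})$ in $L^r$. For the other terms, \eqref{eq:taylor} gives
\[
\big|g'(\cL_\theta)_{jj}-g'(c_j)-g''(c_j)\big((\cL_\theta)_{jj}-c_j\big)\big|\le\eps\eta_j+C_\eps\zeta_j^{(m)} .
\]
By \eqref{eq:nbr}, these errors contribute at most $C\eps k^{-1/2}+C'_\eps k^{-3/4}$ in $L^r$. As $\eps$ is arbitrary, this is $o(k^{-1/2})$.

Now $(\cL_\theta)_{11}=\theta x_1$, and $(\cL_\theta)_{jj}=x_j+O(1/k)$ for $j\sim1$. Also, since $g(0)=0$,
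\[
x_1\int_0^1\big[g'(\theta\delta_1)+\theta g''(\theta\delta_1)(x_1-\delta_1)\big]d\theta=g(\delta_1)+g'(\delta_1)(x_1-\delta_1)+O\big((x_1-\delta_1)^2\big).
\]
We conclude that, in every $L^r$,
\begin{equation}\label{eq:one}
\Delta_1=g(\delta_1)-\delta_1g'(\delta_1)+\frac1k\sum_{j\sim1}\Gamma(u_1,u_j)+\frac1k\sum_{j\sim1}g''(\delta_j)(x_j-\delta_j)+o(k^{-1/2}).
\end{equation}
The last sum is $O(k^{-1/2})$ in $L^r$ by \eqref{eq:nbr}. By Rosenthal's inequality given $u_1$, the first sum is within $O(k^{-1/2})$ of $\int(W\Gamma)(u_1,v)\,dv$ in $L^r$. Since
\begin{equation}\label{eq:psi}
\psi(u_1)=g(\delta_1)-\delta_1g'(\delta_1)+\int_0^1(W\Gamma)(u_1,v)\,dv ,
\end{equation}
we get $\|\Delta_1-\psi(u_1)\|_r=O(k^{-1/2})$.

\paragraph{Step 2: The expansion \eqref{eq:expand}.} Up to an error $O(x_1/k)$, the last sum in \eqref{eq:one} equals $k^{-2}\sum Y_{jl}$. Here $j,l\ge2$ are distinct, and
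\[
Y_{jl}=\bA_{1j}\,g''(\delta_j)(\bA_{jl}-\rho_n\delta_j).
\]
Let $\mathcal H_j=\sigma(u_1,u_j,U_{1j})$. Then $\E[Y_{jl}\mid\mathcal H_j]=0$ and $\E[Y_{jl}\mid\mathcal H_l]=\rho_n^2J(u_1,u_l)$, where
\[
J(u,v)=\int_0^1W(u,w)g''(\delta(w))\big(W(w,v)-\delta(w)\big)\,dw,\qquad \int_0^1J(u,v)\,dv=0 .
\]
So $Y_{jl}-\rho_n^2J(u_1,u_l)$ has mean zero given $\mathcal H_j$, and also given $\mathcal H_l$. These variables are therefore orthogonal for different unordered pairs $\{j,l\}$. Each has second moment $O(\rho_n^2)$. Since $n\rho_n/k^2=1/k$,
\[
k^{-2}\sum Y_{jl}=\frac1n\sum_{l\ge2}J(u_1,u_l)+O(1/k)\quad\text{in }L^2 .
\]
By definition, $K(u,v)-K_1(u)=(W\Gamma)(u,v)+J(u,v)-\int(W\Gamma)(u,w)\,dw$. Combining this with \eqref{eq:one} and \eqref{eq:psi} gives, in $L^2$,
\[
\begin{split}
\Delta_1={}&\psi(u_1)+\frac1k\sum_{j\ge2}\Gamma(u_1,u_j)\big(\bA_{1j}-\rho_nW(u_1,u_j)\big)+\frac1n\sum_{j\ge2}\bar K(u_1,u_j)\\
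&+\frac1n\sum_{j\ge2}\Big(K_1(u_j)-\int K_1\Big)+o(k^{-1/2}).
\end{split}
\]
The last sum does not involve node $1$. Define $R_n$ by \eqref{eq:expand}, so that $\E R_n=0$. The display shows that $nR_n$ is within $o(k^{-1/2})$ in $L^2$ of a function that does not depend on $u_1$ or on any $U_{1j}$. By symmetry, the same holds for every node. Now \eqref{eq:es} gives $\E(nR_n)^2=o(n/k)$.

\paragraph{Step 3: The mean.} Given $u_1$, the variable $x_1-\delta_1$ has mean $-\rho_n\delta_1/k$ and variance $(1-\frac1n)\delta_1(1-\rho_n\delta_1)/k$. Moreover, $Q(\delta_1,x_1)\to\frac12g''(\delta_1)$ in $L^2$, and $k(x_1-\delta_1)^2$ is bounded in $L^2$. By \eqref{eq:Q}, $k(\E g(x_1)-h_W)$ tends to the first integral in \eqref{eq:b}.

What remains is a second-order trace remainder, of the kind studied by Koplienko \cite{kop}. We have $\cL_{ii}=x_i$ and $(\cL-x_iI)\be_i=-\ba_i/k$. So \eqref{eq:Q} gives the identity
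\[
g(\cL)_{ii}-g(x_i)=k^{-2}\,\ba_i^\top Q(x_i,\cL)\,\ba_i .
\]
Thus $k(\E\mu_n-\E g(x_1))=\int Q\,d\pi_n$, where the positive measure $\pi_n$ on $[0,\infty)^2$ is defined by
\[
\int F\,d\pi_n=\frac1{nk}\,\E\sum_i\ba_i^\top F(x_i,\cL)\,\ba_i .
\]
The function $Q$ is continuous with polynomial growth, and $\pi$ has compact support. It therefore suffices to show that all moments of $\pi_n$ converge to those of $\pi$.

For integers $\alpha,\beta\ge0$,
\[
\int s^\alpha t^\beta\,d\pi_n=\frac1{nk}\,\E\Tr\big[\cD^\alpha\bA(\cD-\bA/k)^\beta\bA\big].
\]
Expand the power. A word with $\ell\ge2$ factors $\bA$ contributes
\[
\frac{(-1)^\ell}{nk^{\ell-1}}\sum_{i_1,\dots,i_\ell}\E\prod_{j=1}^\ell\bA_{i_ji_{j+1}}\,x_{i_j}^{\alpha_j},\qquad i_{\ell+1}=i_1,
\]
for some integers $\alpha_j\ge0$. Condition on the latent variables of the visited nodes and on the presence of the traversed edges. The number of edges from a visited node to the unvisited nodes is still binomial. So by \eqref{eq:chernoff}, each $x_{i_j}$ is within $O(k^{-1/2})$ of $\delta_{i_j}$ in every conditional $L^r$, uniformly in the conditioning.

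A closed walk on $\ell'$ distinct nodes uses at least $\ell'-1$ distinct edges. Such walks contribute $O(n^{\ell'-1}\rho_n^{\ell'-1}k^{1-\ell})=O(k^{\ell'-\ell})$ in total, so only $\ell'=\ell$ survives. For $\ell=2$, the walk uses one edge, and the limit is $\iint W(u,v)\delta(u)^\alpha\delta(v)^\beta\,du\,dv$. For $\ell\ge3$, the walk is a cycle with $\ell$ edges, and the limit is
\[
(-1)^\ell\rho\int_{[0,1]^\ell}\prod_{j=1}^\ell W(v_j,v_{j+1})\,\delta(v_j)^{\alpha_j}\,dv,\qquad v_{\ell+1}=v_1 .
\]
Expanding $\cL_W^\beta$ in \eqref{eq:pi} gives the same terms for $\ell\ge3$. For $\ell=2$, it gives the kernel $W(1-\rho W)+\rho W^2=W$. The moments therefore agree in the limit, and $k(\E\mu_n-h_W)\to b$. \qed

\end{document}
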